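# FedProbe: The Minimax Regret of Federated Contextual Bandits with Local Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $M$ clients who face adversarial contexts in a $K$-armed contextual bandit and synchronize once every $\tau$ of their $T$ steps. The mean reward belongs to a known class with log-cardinality at most $H$ and eluder dimension at most $D$. A single learner holding all the data can achieve regret $O(\sqrt{KHMT})$. We determine what infrequent communication adds to this. When $D\ge KH$ and $H$ is at least logarithmic, the minimax regret is, up to logarithmic factors and the trivial cap $MT$,

$$\sqrt{KHMT}+\min\Big\{MH\tau,\ \sqrt{M(M+H)DH\tau},\ M\sqrt{KHT}\Big\}.$$

The middle entry comes from local updates and is attained by a new algorithm, FedProbe. Consequently, $\tilde\Theta(\min\{\sqrt{HMT/K},\,(M+H)D/K\})$ scheduled rounds are necessary and sufficient for linear speedup. The eluder dimension, which a single learner need not pay for, thus governs how often clients must communicate.

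## 1 Introduction

**Contextual Bandits.** A contextual bandit learner repeatedly sees a context, pulls one of $K$ arms, and observes the reward of that arm. Suppose the mean reward lies in a class $\mathcal F$ with $\log|\mathcal F|\le H$. Foster and Rakhlin (2020) obtain regret $O(\sqrt{KHN})$ over $N$ steps, even for adversarial contexts and with no structural assumption on $\mathcal F$.

**The Cost of Infrequent Communication.** Now divide the $N=MT$ steps among $M$ clients who synchronize every $\tau$ steps. Treating each round as a batch gives two known bounds.

- Chan et al. (2021) obtain $\tilde O(\sqrt{DHN}+DM\tau)$ for eluder dimension $D$. They single out the scaling of the additive term as an important question.
- The delayed-feedback result of Levy et al. (2025) gives $O(\sqrt{KHN}+M\tau\sqrt{HN})$.

For $d$-dimensional linear classes, batches were studied by Han et al. (2020), and data-triggered communication by Wang et al. (2020) and He et al. (2022). Zhou and Chowdhury (2023) use a fixed schedule to protect privacy. The non-private part of their bound is $\tilde O(d\sqrt{MT}+dM\tau)$, which calls for $\sqrt{MT}$ rounds. Shi et al. (2024) allow general classes but assume i.i.d. contexts.

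The fixed-schedule bounds above are linear in $\tau$. They gain nothing from a client's ability to learn between synchronizations. In several convex problems such local updates cannot improve the minimax rate (Woodworth et al., 2021; Patel et al., 2023). To our knowledge, whether they help for contextual bandits with general classes, and by how much, has been open.

**Stochastically Extended Adversaries.** Our starting point is the analysis of FedSEA by Sahu, Jawanpuria and Sharma (2026), in the model of Sachs et al. (2022). They split regret into the error of a virtual centralized iterate and the drift of the clients from it. Noise averages across clients. The remaining part of each update is bounded by the current excess loss, so it is small whenever one comparator nearly minimizes every expected loss. They call the comparator's gap the temporal heterogeneity.

**Proposed Approach.** A realizable bandit has such a comparator, however the contexts vary: the true reward function minimizes every expected squared loss. Our server removes the noise from these losses, and the self-bounding argument then limits the total movement of the virtual iterate to $O(H)$. Local updates reduce the *price* of each unit of movement. Our contributions are as follows.

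- **Regret bound.** FedProbe adds only an $\tilde O(\sqrt{M(M+H)DH\tau})$ term to the centralized rate, and its leading term is free of $D$ (Theorem 1).
- **Matching lower bound.** The dependence on $K,H,D,M,T$ and $\tau$ is optimal up to logarithms, among all schedules fixed in advance (Theorem 2).
- **Benefit of parallelization.** We identify the number of rounds needed for linear speedup and the regime in which local updates help (Remarks 4 and 5).

## 2 Preliminaries and Problem Setup

**Federated Contextual Bandits.** Let $K\ge2$, $T=R\tau$ and $N=MT$. At each time $t$, an adversary who knows the past gives a context to every client. Each client pulls an arm and observes a reward in $[0,1]$. A *round* consists of $\tau$ consecutive times. Clients may exchange arbitrary messages between rounds, and none within a round.

Give client $m$ at time $t$ the index $i=(t-1)M+m$. Denote its context, arm distribution, arm and reward by $x_i,\pi_i,a_i,y_i$. Let $\mathcal H_i$ be generated by all contexts up to time $t$ and all arms and rewards with index below $i$. For a function $\phi$ on context-arm pairs, write

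$$\|\phi\|_i^2=\sum_a\pi_i(a)\,\phi(x_i,a)^2 .$$

**Performance Metric.** With $f^*$ the mean reward function, the regret is

$$\mathrm{Reg}=\mathbb E\sum_{i=1}^N\mathrm{reg}_i,\qquad \mathrm{reg}_i=\max_a f^*(x_i,a)-\sum_a\pi_i(a)f^*(x_i,a).$$

**Two Standard Tools.** Given examples $(z_j,y_j)_{j<i}$, the *forecaster* $\hat f_i$ averages $\mathcal F$ with weights $\exp(-\frac12\sum_{j<i}(f(z_j)-y_j)^2)$. Squared loss on $[0,1]$ is $\frac12$-exp-concave. Hence, on every sequence and for every $f\in\mathcal F$,

$$\sum_i\big[(\hat f_i(z_i)-y_i)^2-(f(z_i)-y_i)^2\big]\le2\log|\mathcal F| \tag{1}$$

(Cesa-Bianchi and Lugosi, 2006, Theorem 3.2).

For scores $h$ on a set $\mathcal C$ of arms, *inverse gap weighting* plays $q(a)=1/(\lambda+\Gamma(\max h-h(a)))$, where $\lambda>0$ normalizes $q$ (Abe and Long, 1999; Foster and Rakhlin, 2020). For every $\phi:\mathcal C\to\mathbb R$,

$$\max\phi-\mathbb E_q\phi\le\frac K\Gamma+\frac\Gamma4\,\mathbb E_q(\phi-h)^2. \tag{2}$$

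To check this, let $b$ maximize $\phi$ and put $e=\phi-h$. Then $h(b)-\mathbb E_qh=(|\mathcal C|-1/q(b))/\Gamma$. Young's inequality gives $e(b)-\mathbb E_qe\le\frac\Gamma4\mathbb E_qe^2+(1/q(b)-1)/\Gamma$. Adding the two proves (2).

**Proposed Algorithm.** Fix a context and a set $\mathcal G\subseteq\mathcal F$. An arm is a *candidate* if it is optimal for some $f\in\mathcal G$. Its *range* is the smallest interval containing its values under $\mathcal G$, and its *width* is the length of that interval.

A client first spends a little probability on wide candidates. It then narrows $\mathcal G$ as if its own forecaster were correct. The choice among the remaining narrow candidates is left to the server's model.

> **Algorithm 1 (FedProbe).** Parameters: $\beta,\Gamma,\gamma>0$ and $\epsilon\in\{1,\frac12,\frac14,\dots\}$, with $\gamma\epsilon\ge4$ if $\epsilon<1$.
>
> *Server, before round $r$.* Replay the earlier indices in order. Let $u_i$ be the forecaster trained on all indices below $i$, and set
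> $$\ell_i(f)=\|f-u_i\|_i^2,\qquad \mathcal L_r=\sum_{i\le(r-1)M\tau}\ell_i .$$
> Broadcast $\mathcal F_r=\{f:\mathcal L_r(f)\le\beta\}$ and the distribution $\bar p_r\propto e^{-\mathcal L_r}$ on $\mathcal F$.
>
> *Client, at index $i$ of round $r$* (with $x_i$ suppressed). If $\mathcal F_r$ is empty, pull arm 1. Otherwise set $\mathcal G=\mathcal F_r$ and $\pi_i=0$. Let $g_i$ be the forecaster trained on all of this client's own past data.
>
> 1. For each *level* $\Delta=\frac12,\frac14,\dots,\epsilon$ (none if $\epsilon=1$), start an empty list $S$. While some candidate $a$ has width above $\Delta$:
>    - *Probe* $a$: add $1/(\gamma\Delta)$ to $\pi_i(a)$ and append $a$ to $S$.
>    - Delete from $\mathcal G$ every $f$ with $\sum_{b\in S}(f(b)-g_i(b))^2>\Delta^2/8$.
>    - If $\mathcal G$ is empty or $\pi_i$ has mass at least $\frac14$, give the remaining mass to $a$ and go to step 3.
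> 2. For a distribution $p$ on $\mathcal F$, let $h_p(a)$ be the mean over $f\sim p$ of $f(a)$ clipped to the range of $a$. Spread the remaining mass over the candidates by inverse gap weighting with scores $h_{\bar p_r}$.
> 3. Pull $a_i\sim\pi_i$ and observe $y_i$. Upload $(x_i,\pi_i,a_i,y_i)$ when the round ends.

Each probe has mass at most $\frac14$. The probes therefore have total mass below $\frac12$, and $\pi_i$ is a distribution.

**Eluder Dimension.** Following Russo and Van Roy (2013), call $z_1,\dots,z_n$ an *$\alpha$-eluder sequence* if every position $k$ has a *witness* pair $f,f'\in\mathcal F$ with

$$|f(z_k)-f'(z_k)|>\alpha,\qquad\sum_{j<k}(f(z_j)-f'(z_j))^2\le\alpha^2.$$

## 3 Theoretical Results

### 3.1 Assumptions

**Assumption 1 (Realizability).** Some $f^*\in\mathcal F$ satisfies $\mathbb E[y_i\mid\mathcal H_i,a_i]=f^*(x_i,a_i)$ for all $i$.

**Assumption 2 (Complexity).** The functions in $\mathcal F$ take values in $[0,1]$, and $\log|\mathcal F|\le H$ for some $H\ge1$. For an integer $D\ge H$, every $\alpha$-eluder sequence with $\alpha\ge1/N$ has length at most $D$.

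### 3.2 Upper Bound

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Set*

$$\beta=4H+16\log N,\quad\Gamma=\tfrac12\sqrt{KN/H},\quad\gamma=4\sqrt{D\tau/H},\quad\epsilon_0=\sqrt{\frac{(M+\beta)D}{MH\tau}}.$$

*Let $\epsilon$ be the smallest of $1,\frac12,\frac14,\dots$ that is at least $\min\{1,\epsilon_0\}$. Then, for an absolute constant $C$, FedProbe satisfies*

$$\mathrm{Reg}\le4\sqrt{KHMT}+C\log(2\tau)\min\Big\{MH\tau,\ \sqrt{M(M+\beta)DH\tau}\Big\}.$$

**Remark 1 (Comparison with earlier bounds).** Relative to Chan et al. (2021), the leading term has $K$ in place of $D$, and the additive term grows as $\sqrt\tau$ for long rounds. Relative to Levy et al. (2025), the additive term no longer grows polynomially with $T$. For batches, the delay term in their lower bound has order $M\tau\sqrt{RH}$. This agrees with $MH\tau$ at $H\asymp R$, and Theorem 1 shows that it does not persist for $H\ll R$ in our model.

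**Remark 2 (No communication).** By (1) and (2), clients who each apply inverse gap weighting to their own forecaster, with $\Gamma=\sqrt{2KT/H}$, have total regret at most $M\sqrt{2KHT}$. The better of this rule and FedProbe has regret $\tilde O(\sqrt{KHMT}+\Pi)$, where

$$\Pi=\min\Big\{MH\tau,\ \sqrt{M(M+H)DH\tau},\ M\sqrt{KHT}\Big\}.$$

**Remark 3 (Infinite classes).** For binary rewards, run FedProbe on a sup-norm $N^{-2}$-cover contained in the class. Replacing $f^*$ by its nearest cover element changes the law of the interaction by at most $1/N$ in total variation, and the regret by $O(1)$. Norm-bounded linear classes have $H,D=O(d\log(2N))$ (Russo and Van Roy, 2013). So for $K\le d$, regret $\tilde O(d\sqrt{MT})$ is achieved with $M+d$ equally spaced rounds, in place of $\sqrt{MT}$.

### 3.3 Lower Bound

**Theorem 2.** *Let $\iota=\log(2KMT)$, and suppose $H\ge10^4\iota$ and $D\ge KH$. Fix any schedule of $R$ rounds, not necessarily of equal length, and let $\tau=T/R$. There are a class satisfying Assumption 2 and a fixed sequence of contexts such that every algorithm has, for some $f^*\in\mathcal F$ with Bernoulli rewards,*

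$$\mathrm{Reg}\ge c\,\iota^{-3/2}\min\big\{MT,\ \sqrt{KHMT}+\Pi\big\}.$$

*Here $c>0$ is an absolute constant. Clients may share randomness.*

**Remark 4 (Parallelization).** We have

$$\frac{\Pi}{\sqrt{KHMT}}=\min\bigg\{\frac{\sqrt{HMT/K}}{R},\ \sqrt{\frac{(M+H)D}{KR}},\ \sqrt M\bigg\}.$$

Exclude the trivial cases in which $M$ or $MT/(KH)$ is at most polylogarithmic. Then the centralized rate is attainable, up to logarithms, exactly when

$$R\gtrsim\min\Big\{\sqrt{HMT/K},\ (M+H)D/K\Big\}.$$

The second entry does not depend on the horizon.

**Remark 5 (When local updates help).** The middle entry of $\Pi$ is the smallest precisely when $\tau\ge D/H+D/M$ and $R\ge(1+H/M)D/K$. Elsewhere, pure batching or isolation is optimal.

An algorithm that ignores the current round's rewards cannot obtain this gain. In each of the first $\min\{\lfloor H\rfloor,R\}$ rounds, show a new context. Give one arm mean $\frac14$ or $\frac34$ according to a fair coin, and give the others mean $\frac12$. This class has eluder dimension at most $H$, yet it forces regret $\Omega(M\tau\min\{H,R\})$ on such an algorithm.

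## 4 Analysis and Proofs

Define the *virtual iterate* $p_i\propto\exp(-\sum_{j<i}\ell_j)$. It is the distribution the server would hold if it saw every step immediately, and it equals $\bar p_r$ at the first index of round $r$. For $i$ in round $r$, let $\kappa_i$ be the number of probes, and set

$$\mathrm{loc}_i=\|g_i-f^*\|_i^2,\qquad\mathrm{vir}_i=\mathbb E_{f\sim p_i}\|f-f^*\|_i^2,\qquad\mathrm{drift}_i=\mathrm{TV}(p_i,\bar p_r).$$

### 4.1 Intermediate Results

**Lemma 1 (Regret decomposition).** *If $f^*\in\mathcal F_r$, then every index $i$ of round $r$ satisfies*

$$\mathrm{reg}_i\le\frac{20\kappa_i}\gamma+32\gamma\,\mathrm{loc}_i+\frac K\Gamma+\frac\Gamma4\mathrm{vir}_i+2\epsilon\,\mathrm{drift}_i.$$

*If $\epsilon=1$, the first two terms can be omitted.*

*Proof.* At the start of level $\Delta$, every candidate has width at most $2\Delta$. Suppose $f^*\in\mathcal G$ at that moment, so that its optimal arm $a^*$ is a candidate. If $a$ is optimal for some $f\in\mathcal G$, then

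$$f^*(a^*)-f^*(a)\le[f^*(a^*)-f(a^*)]+[f(a)-f^*(a)]\le4\Delta.$$

The candidate set only shrinks. Thus every arm that receives mass from this moment on has regret at most $4\Delta$.

Let $\bar\Delta$ be the last level at whose start $f^*\in\mathcal G$. Each probe at a level $\Delta\ge\bar\Delta$ contributes at most $4/\gamma$ to the regret. There are three cases for the rest of the mass.

*(a) $f^*$ is deleted during level $\bar\Delta$.* The probes of that level give $\mathrm{loc}_i\ge(\gamma\bar\Delta)^{-1}\bar\Delta^2/8$. The rest of the mass costs at most $4\bar\Delta\le32\gamma\,\mathrm{loc}_i$.

*(b) $f^*$ is never deleted, and step 2 is skipped.* Then $\frac14\le\kappa_i/(\gamma\bar\Delta)$. The rest of the mass costs at most $4\bar\Delta\le16\kappa_i/\gamma$.

*(c) $f^*$ is never deleted, and step 2 is reached.* This is the only case when $\epsilon=1$. All candidates have width at most $\epsilon$, so $|h_{\bar p_r}-h_{p_i}|\le\epsilon\,\mathrm{drift}_i$ on them. Apply (2) with $h=h_{\bar p_r}$ and $\phi=f^*+h_{\bar p_r}-h_{p_i}$. The distribution $q$ of step 2 then has regret at most

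$$\frac K\Gamma+\frac\Gamma4\mathbb E_q(f^*-h_{p_i})^2+2\epsilon\,\mathrm{drift}_i.$$

Since $f^*(a)$ lies in the range of $a$, clipping and Jensen's inequality give $(f^*(a)-h_{p_i}(a))^2\le\mathbb E_{f\sim p_i}(f(a)-f^*(a))^2$. Multiply by the remaining mass $\rho\le1$ and use $\rho q\le\pi_i$. ∎

The next lemma shows that $f^*$ nearly minimizes the denoised losses $\ell_i$. In the terminology of Sahu et al. (2026), their total temporal heterogeneity is $O(H)$. Building confidence sets from online predictions follows Abbasi-Yadkori et al. (2012).

**Lemma 2 (Estimation error).** *We have $\mathbb E\sum_i\mathrm{loc}_i\le2MH$ and $\mathbb E\sum_i\ell_i(f^*)\le2H$. With probability at least $1-1/N$, $f^*\in\mathcal F_r$ for all $r$.*

*Proof.* Let $X_i=(u_i-y_i)^2-(f^*-y_i)^2$, with both functions evaluated at $(x_i,a_i)$. Then $|X_i|\le1$, and

$$\mathbb E[X_i\mid\mathcal H_i]=\ell_i(f^*),\qquad\mathbb E[X_i^2\mid\mathcal H_i]\le4\ell_i(f^*).$$

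By (1), $\sum_iX_i\le2H$, which proves the second bound. The same argument applied to each client's own data proves the first.

The inequality $e^{-v}\le1-v+v^2$ for $|v|\le1$ gives $\mathbb E[e^{-X_i/8}\mid\mathcal H_i]\le e^{-\ell_i(f^*)/16}$. Therefore $\mathbb E\exp(\frac1{16}\sum_i\ell_i(f^*))\le e^{H/4}$. By Markov's inequality, $\sum_i\ell_i(f^*)\le\beta$ with probability at least $1-1/N$. ∎

We now apply the self-bounding idea: the movement of the virtual iterate is at most its loss. Such stability of exponential weights appears in Geulen et al. (2010), and Levy et al. (2025) use a stability bound for delays. Here denoising makes the total movement independent of the horizon.

**Lemma 3 (Virtual error and drift).** *We have $\mathbb E\sum_i\mathrm{vir}_i\le16H$ and $\mathbb E\sum_i\mathrm{drift}_i\le6MH\tau$.*

*Proof.* Write $\bar\ell_i=\mathbb E_{f\sim p_i}\ell_i(f)$ and $Z_i=\sum_f\exp(-\sum_{j<i}\ell_j(f))$. Since $\ell_i\in[0,1]$, we have $Z_{i+1}/Z_i\le1-\bar\ell_i/2$. Comparing $Z_{N+1}$ with the weight of $f^*$ gives

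$$\sum_i\bar\ell_i\le2H+2\sum_i\ell_i(f^*).$$

By Lemma 2, the right side has mean at most $6H$. The first claim follows from $\mathrm{vir}_i\le2\bar\ell_i+2\ell_i(f^*)$.

Also $p_{i+1}(f)\ge p_i(f)(1-\ell_i(f))$, so $\mathrm{TV}(p_i,p_{i+1})\le\bar\ell_i$. Each such increment contributes to at most $M\tau$ drift terms. ∎

It remains to count the probes. We adapt the bucket argument of Russo and Van Roy (2013), which Chan et al. (2021) extended to batches. Our version packs many probes from a single step into one bucket, and so avoids a factor of $K$.

**Lemma 4 (Number of probes).** *If $\epsilon\ge1/N$, then on every run*

$$\sum_i\kappa_i\le2DM\tau\log_2(1/\epsilon)+64D\beta\gamma/\epsilon.$$

*Proof.* Fix a level $\Delta$, and identify each probe with its context-arm pair. A level-$\Delta$ probe $z$ in round $r$ comes with $f,f'\in\mathcal G\subseteq\mathcal F_r$ such that $|f(z)-f'(z)|>\Delta$. This pair has two further properties.

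- Both functions survived the preceding deletions. So the sum of $(f-f')^2$ over earlier level-$\Delta$ probes of the same index is at most $\Delta^2/2$.
- Over indices $j$ of earlier rounds, $\sum_j\|f-f'\|_j^2\le2\mathcal L_r(f)+2\mathcal L_r(f')\le4\beta$. So the sum of $(f-f')^2$ over level-$\Delta$ probes of earlier rounds is at most $4\beta\gamma\Delta$.

Create $J=M\tau+\lfloor16\beta\gamma/\Delta\rfloor$ empty buckets and process the indices in order. Call a bucket *blocked* for $z$ if the sum of $(f-f')^2$ over its entries from earlier rounds exceeds $\Delta^2/2$. Fewer than $8\beta\gamma/\Delta$ buckets are blocked for $z$.

Each index will use one bucket, different from those already used in its round. More than $16\beta\gamma/\Delta$ buckets are available to it, so each of its probes is unblocked in at least half of them. By averaging, some available bucket is unblocked for at least half of its probes. Append those probes to that bucket, in order.

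Every bucket is then a $\Delta$-eluder sequence, and so has at most $D$ entries. The level therefore has at most $2DJ$ probes. Sum over levels, using $\sum_\Delta1/\Delta\le2/\epsilon$. ∎

### 4.2 Proof of Theorem 1 (Upper Bound)

Put $W=\epsilon_0MH\tau=\sqrt{M(M+\beta)DH\tau}$. The event that $f^*$ leaves some $\mathcal F_r$ contributes at most $1$ to the regret. By Lemma 3, the last three terms of Lemma 1 contribute at most

$$KN/\Gamma+4\Gamma H+12\epsilon MH\tau=4\sqrt{KHN}+12\epsilon MH\tau.$$

Since $\epsilon\le\min\{1,2\epsilon_0\}$, the final term is at most $24\min\{MH\tau,W\}$. This settles the case $\epsilon=1$.

If $\epsilon<1$, then $W\le MH\tau$. As $D\ge H$, we also have $\epsilon\ge\epsilon_0\ge\tau^{-1/2}\ge1/N$ and $\gamma\epsilon\ge4D/H\ge4$. By Lemmas 2 and 4, the first two terms of Lemma 1 contribute at most

$$\frac{40DM\tau\log_2(1/\epsilon)}{\gamma}+64\gamma MH+\frac{1280D\beta}{\epsilon}\ \le\ (5\log_2\tau+256)\,M\sqrt{DH\tau}+1280\,\frac{\beta W}{M+\beta}.$$

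This is $O(W\log(2\tau))$. ∎

### 4.3 Proof of Theorem 2 (Lower Bound)

We use instances in which a few good arms hide among decoys, as in apple tasting (Helmbold et al., 2000) and the star constructions of Foster et al. (2021). Small random perturbations then allow more decoys than the eluder dimension. Write $k=K-1$ and $C_0=10^4$.

Take positive integers $B,n,s$ and $Bn$ disjoint segments of $s$ consecutive times, each inside one round. There are $B$ *blocks* of $n$ contexts. Each context is shown to all clients during its own segment. At other times the clients see a dummy context whose arms all have mean $\frac12$.

Arm $K$ always has mean $\frac12$. The other $L=Bnk$ non-dummy context-arm pairs are *leaves*. A *marking* $j$ selects at most one leaf in each block. For a *tag* $\chi\in\{\pm1\}^L$, the mean of leaf $z$ is

$$f_{j,\chi}(z)=\tfrac12\pm\Delta+\delta\chi(z),\qquad\Delta=\tfrac18\min\{1,\sqrt{nk/s}\},\qquad0\le\delta\le\Delta/2,$$

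with the plus sign exactly when $z$ is marked. All means lie in $[\frac14,\frac34]$. Note also that $L$, $1+nk$ and $N+1$ are at most $e^\iota$.

The best arm at a non-dummy context is its marked leaf if there is one, and arm $K$ otherwise. Let $Y$ count the other pulls at these contexts. Each costs at least $\Delta/2$.

Draw $j$ independently across blocks: a block is unmarked with probability $\frac12$, and otherwise has a uniformly chosen marked leaf. Put $y_0=\lceil MBs/16\rceil$. We condition throughout on the algorithm's random seed.

**Lemma 5 (Each client must explore).** *For every algorithm and every fixed $\chi$, $\Pr(Y\ge y_0)\ge\frac18$.*

*Proof.* Let $\nu=s/(nk)$, and let $A_{z,m}$ be the event that client $m$ pulls leaf $z$ more than $\nu/2$ times. Let $P_0$ and $P_z$ be the laws conditional on the block of $z$ being unmarked and on $z$ being marked, respectively.

All pulls of $z$ occur within one round. Hence $A_{z,m}$ is decided by a part of client $m$'s view that contains at most $\nu/2$ rewards from $z$. Each such reward contributes at most $64\Delta^2/3$ to the Kullback–Leibler divergence between the two laws, and other rewards contribute nothing. The divergence is thus at most $1/6$. Pinsker's inequality gives

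$$P_0(A_{z,m})+P_z(A_{z,m}^c)\ge\tfrac12.$$

Define

$$U=\sum_{z,m}\Big[\frac\nu2\,\mathbf 1\{z\text{'s block is unmarked},\,A_{z,m}\}+\frac s2\,\mathbf 1\{z\text{ is marked},\,A_{z,m}^c\}\Big].$$

Then $U\le Y$ and $U\le MBs/2$. Moreover,

$$\mathbb EU=\frac\nu4\sum_{z,m}\big[P_0(A_{z,m})+P_z(A_{z,m}^c)\big]\ge\frac{MBs}8.$$

It follows that $\Pr(U\ge MBs/16)\ge\frac18$. ∎

**Lemma 6 (A class of small eluder dimension).** *Suppose $B\le H/(C_0\iota)$ and*

$$L\le L_0:=D\max\{1,\,H/(C_0M\iota^2)\}.$$

*Then some class satisfying Assumption 2 forces every algorithm to have regret at least $2^{-13}MB\min\{s,\sqrt{nks}\}$.*

*Proof.* There are at most $e^{H/C_0}$ markings. In any class of the above form, an eluder sequence consists of distinct leaves. So if $L\le D$, take $\delta=0$ and all markings, and apply Lemma 5.

Suppose instead that $L>D$. Then $H\ge C_0\iota^2$ and $ML/D\le H/C_0$. Set

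$$\delta=5\Delta/\sqrt D\le\Delta/2,\qquad\sigma=64H/C_0,\qquad Q=\lceil e^{2\sigma}\rceil.$$

For each marking $j$, draw independent uniform tags $\chi_{j,1},\dots,\chi_{j,Q}$. Let $\mathcal F$ consist of all the functions $f_{j,\chi_{j,c}}$. Then $\log|\mathcal F|\le130H/C_0\le H/64$.

*Step 1: the tags make eluder sequences short.* Let $n_0=\lfloor D/2\rfloor$ and $n_1=\lceil32\iota\rceil$. For a set $S$ of $n_0$ leaves, join two functions by an edge if their tags differ on at most $n_0/4$ leaves of $S$.

By Hoeffding's inequality, a given edge is present with probability at most $e^{-n_0/8}$. These events are independent along the edges of any fixed forest. Since $\log|\mathcal F|\le n_0/32$, the probability that the graph of some $S$ contains a forest with $n_1$ edges is at most

$$L^{n_0}|\mathcal F|^{2n_1}e^{-n_0n_1/8}\le e^{-n_0\iota}<\tfrac14.$$

Outside this event, every such graph has fewer than $2n_1$ non-isolated vertices, and hence fewer than $2n_1^2$ edges.

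Consider an $\alpha$-eluder sequence longer than $n_0$, and let $S$ be its first $n_0$ entries. Necessarily $\alpha<3\Delta$. Two functions differ by at least $2\delta$ wherever their tags differ. The witnesses of each later position therefore have different tags on at most $9\Delta^2/(4\delta^2)=0.09D\le n_0/4$ leaves of $S$, so they form an edge. A pair can witness only one position. The sequence thus has length at most $n_0+2n_1^2\le D$.

*Step 2: uniform tags reveal little.* Fix $j$, and stop the transcript, in index order, when $Y$ reaches $y_0$ or the game ends. Let $\bar P_j$ be the law of the stopped transcript $o$ when $\chi$ is uniform on $\{\pm1\}^L$. Let $\mu_z$ be the posterior mean of $\chi(z)$ under this law. It depends only on $j$ and the numbers of successes and failures at $z$. The likelihood factorizes over leaves, so

$$P_{j,\chi}(o)=\bar P_j(o)\prod_z\big(1+\mu_z\chi(z)\big). \tag{3}$$

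Under $\bar P_j$, each $\mu_z$ is a martingale that starts at $0$ and moves only when $z$ is pulled. If the predictive mean of that pull is $\bar y\in[\frac14,\frac34]$, the increment has conditional variance

$$\frac{\delta^2(1-\mu_z^2)^2}{\bar y(1-\bar y)}\le6\delta^2.$$

There are at most $B$ marked leaves and at most $y_0$ pulls of unmarked ones. Using $y_0\le MBs$ and $\Delta^2\le nk/(64s)$, we obtain

$$\mathbb E\sum_z\mu_z^2\le B+6\delta^2y_0\le B+3ML/D\le\sigma/16.$$

Now draw $j$ from its prior. By Markov's inequality and Lemma 5, the event

$$\mathcal E=\Big\{Y\ge y_0,\ \sum_z\mu_z^2\le\sigma\Big\}$$

has probability at least $\frac1{16}$ under uniform tags.

*Step 3: the sampled tags imitate uniform tags.* This is a soft-covering argument in the style of Wyner (1975). Fix $j$ and counts for which $\sum_z\mu_z^2\le\sigma$. The variables $\Lambda_c=\prod_z(1+\mu_z\chi_{j,c}(z))$ are independent and nonnegative, with mean $1$ and second moment at most $e^\sigma$.

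Independent nonnegative variables satisfy

$$\Pr\Big(\sum_c(\mathbb E\Lambda_c-\Lambda_c)\ge v\Big)\le\exp\Big(-\frac{v^2}{2\sum_c\mathbb E\Lambda_c^2}\Big)$$

(Maurer, 2003). So $Q^{-1}\sum_c\Lambda_c\ge\frac12$ except with probability $\exp(-e^\sigma/8)$. There are at most $e^{H/C_0}(N+1)^{2L}\le\exp(\sigma/64+2\iota e^\iota)$ choices of $j$ and counts. Since $\sigma\ge64\iota$, the bound holds for all of them simultaneously with probability at least $\frac34$.

Fix tags for which Steps 1 and 3 both succeed. This choice does not depend on the algorithm. Draw $j$ from its prior and $c$ uniformly. By (3), every outcome in $\mathcal E$ keeps at least half of the probability it had under uniform tags. Hence $\Pr(Y\ge y_0)\ge\frac1{32}$, and the average regret is at least $\Delta y_0/64$. This is the claimed bound. ∎

*Proof of Theorem 2.* Let $\tau'=\lceil\tau/2\rceil$. A round of length $\tau_r$ contains at least $(\tau_r-\tau'+1)/\tau'$ disjoint windows of length $\tau'$. Any schedule therefore contains $R$ such windows.

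Put $B_0=\lfloor H/(C_0\iota)\rfloor\ge1$, and note that $kB_0\le D\le L_0$. Choose the parameters as follows.

- If $R\ge B_0$, take $B=B_0$, $s=\tau'$ and $n=\lfloor\min\{R,L_0/k\}/B_0\rfloor\ge1$.
- If $R<B_0$, take $n=1$ and place $b=\min\{\tau',\lfloor B_0/R\rfloor\}$ segments in each window. Thus $B=bR$ and $s=\lfloor\tau'/b\rfloor$, so $Bs\ge T/4$ and $B\ge\min\{T,B_0\}/2$.

In both cases, Lemma 6 gives regret at least an absolute constant times

$$M\min\Big\{T,\ B_0\tau,\ \sqrt{B_0L_0\tau},\ \sqrt{kB_0T}\Big\}. \tag{4}$$

Since $B_0=\Omega(H/\iota)$ and $L_0=\Omega(D(M+H)/(M\iota^2))$, this is $\Omega(\iota^{-3/2}\min\{MT,\Pi\})$.

Finally, one client with horizon $N$ can simulate any federated algorithm by processing the indices in order. Applying (4) with one client, horizon $N$ and one round gives $\Omega(\min\{N,\sqrt{kB_0N}\})$. Take whichever of the two instances has the larger bound. ∎

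## 5 Conclusion

We determined the minimax regret of federated contextual bandits with scheduled communication, up to logarithmic factors, in terms of log-cardinality and eluder dimension. Self-bounding controls how far the centralized model moves during the rounds. Local probing lowers the cost of that movement, and the lower bound shows that the resulting trade-off is optimal.

The characterization is a worst case over classes with $D\ge KH$ and at least logarithmic $H$. Particular classes can be easier. FedProbe also enumerates the class and uploads raw observations. Oracle-efficient or private versions, and the corresponding rates for data-triggered schedules, are not addressed here.
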